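\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{No Discriminator Can Destabilize Policy Gradient:\\
Linear Quadratic Imitation Learning and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generative adversarial imitation learning for linear quadratic regulators when the discriminator is arbitrary. We prove that policy gradient with a small constant stepsize remains uniformly stabilizing under every sequence of costs from a compact set of positive definite costs. No projection of the policy, regularization, or separation of timescales is needed. The result follows from a general theorem: subgradient descent on finitely many coercive semialgebraic functions has bounded iterates, however an adversary switches among them. We also prove stability for natural policy gradient, with explicit constants, and show that it fails for the Gauss--Newton method at every stepsize, including policy iteration.
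\end{abstract}

\section{Introduction}

Imitation learning seeks a policy that reproduces the behavior of an expert. Generative adversarial imitation learning (GAIL) \cite{HE} trains the policy against a discriminator, which keeps changing the cost so as to expose the differences between learner and expert. The policy therefore never descends a fixed objective. In continuous control this raises a question that precedes convergence: can the moving cost drive the closed loop to instability?

The question is already nontrivial for the linear quadratic regulator (LQR). For a fixed cost, policy gradient stays stabilizing because the cost decreases and its sublevel sets are compact \cite{FGKM}. This argument is lost when the cost moves. Cai, Hong, Chen and Wang \cite{CHCW} showed that GAIL nevertheless has a ``self-enforcing'' stabilizing mechanism, provided that the discriminator takes gradient steps that are small relative to those of the policy. The policy can then undo each increase of the cost. Their convergence proof, however, needs a sufficiently fast discriminator, and they restrict the problem so that the two requirements can be met together.

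We show that the mechanism does not depend on the speed of the discriminator, or on its update rule. We allow the discriminator to see the whole history and to jump to any feasible cost at every iteration. For the three policy updates of \cite{FGKM}, the outcome is as follows.
\begin{enumerate}
\item[(i)] Policy gradient, the update used in \cite{CHCW}, is uniformly stabilizing against every discriminator (Theorem \ref{thm:lqr}).
\item[(ii)] The same holds for natural policy gradient, with explicit constants (Theorem \ref{thm:npg}).
\item[(iii)] It fails for the Gauss--Newton method. At every stepsize in $(0,1]$, alternating between two costs can make the state covariance grow exponentially (Theorem \ref{thm:gn}).
\end{enumerate}
By (iii), it is not enough that all costs are comparable and that each step is a small descent step for the current one. The reason for (i) is a property of Euclidean gradients that extends far beyond control. Our main result, Theorem \ref{thm:main}, states that \emph{subgradient descent on finitely many coercive semialgebraic functions is bounded under arbitrary switching and reweighting}. It assumes no convexity, no differentiability, no growth rate, and no relation between the functions. To prove it, we construct a common ascent direction along each trajectory, by resolution of singularities and Lipschitz selection. We then show that this direction is a gradient up to a negligible error.

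The closest result on LQR is the stability lemma in \cite[\S4.1]{CHCW}. In online control, \cite{Cohen} handles adversarial costs by projecting onto a semidefinite constraint set built from the known dynamics. The algorithm of \cite{AGL} applies policy iteration to running averages of the costs; its boundedness is assumed there, and proved in the scalar case. When the opponent acts on the dynamics, as in general-sum games, policy gradient can lose stability \cite{LQgames}. In semialgebraic optimization, bounded iterates are usually assumed, or enforced by a constraint or a dominating regularizer \cite{DDKL}. Josz and Lai \cite{JL} prove boundedness for methods that track the subgradient flow of one coercive function, such as random reshuffling, and \cite{BLMP} treats small persistent errors. There the objective is a potential function, whereas under arbitrary switching none is given. Our proof uses the finiteness principle of Fefferman and Shvartsman \cite{FS}. It also draws on ideas from Lipschitz stratification \cite{Mos,Par}, which \cite{LS} applies to subgradient sequences of a single function, on the asymptotic Euler identities of \cite{KMP}, and on dyadic constructions from rough path theory \cite{LV}.

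We fix the setting in \S\ref{sec:bg} and the algorithms in \S\ref{sec:alg}, and state the results in \S\ref{sec:main}. In \S\ref{sec:proof} we derive the main theorem from two lemmas. The appendix contains all remaining proofs, and \S\ref{sec:aux} states the results quoted from the literature.

\medskip\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\partial f$ for the Clarke subdifferential. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We set $0\log0=0$.

\section{Background}\label{sec:bg}

\subsection{Linear Quadratic Regulator}
Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^d$ and $u_t\in\R^k$. Let $\Sigma_0=\mathbb{E}[x_0x_0^\top]$ and assume $\mu=\sigma_{\min}(\Sigma_0)>0$. A policy is a feedback $u_t=-Kx_t$, and $\cK=\{K:\rho(A-BK)<1\}$ is the set of stabilizing policies. A cost parameter is a pair $\theta=(Q,R)$ of positive definite matrices. For $K\in\cK$, let $\Sigma_K=\mathbb{E}[\sum_{t\ge0}x_tx_t^\top]$, and let $P_K$ solve
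\[
P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK).
\]
The expected total cost is
\[
C(K;\theta)=\ip{\Sigma_K}{Q}+\ip{K\Sigma_KK^\top}{R}=\ip{\Sigma_0}{P_K}.
\]
It is linear in $\theta$ and rational in $K$. Put $H_K=R+B^\top P_KB$ and $E_K=H_KK-B^\top P_KA$. Then $\nabla_KC(K;\theta)=2E_K\Sigma_K$, and the only stationary point of $C(\cdot;\theta)$ is its unique minimizer \cite{FGKM,CHCW}. Since $\Sigma_K\succeq\mu I$ and $\tr\Sigma_K\ge\mu\sum_t\|(A-BK)^t\|_{\rm F}^2$, we have
\begin{equation}\label{eq:coercive}
C(K;\theta)\ge\frac{\mu\,\sigma_{\min}(Q)}{1-\rho(A-BK)^2}+\mu\,\sigma_{\min}(R)\,\|K\|^2 .
\end{equation}

\subsection{Imitation Learning}
Let $\Theta$ be a compact convex set of cost parameters, and fix $\alpha,\beta>0$ such that $\alpha I\preceq Q,R\preceq\beta I$ on $\Theta$. Given an expert $K_{\rm E}\in\cK$ and a continuous convex regularizer $\psi$, possibly zero, GAIL is the problem
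\[
\min_{K\in\cK}\max_{\theta\in\Theta}m(K,\theta),\qquad m(K,\theta)=C(K;\theta)-C(K_{\rm E};\theta)-\psi(\theta).
\]
As in \cite{CHCW}, a sequence $\{K_i\}$ in $\cK$ is \emph{uniformly stabilizing} if $\sup_i\|\Sigma_{K_i}\|<\infty$. Every sequence in a compact subset of $\cK$ has this property.

\section{Algorithm}\label{sec:alg}

\subsection{Policy Updates against an Arbitrary Discriminator}
Start from $K_0\in\cK$. At iteration $i$, the discriminator chooses any $\theta_i\in\Theta$. The learner then takes one of the following steps, where $E_{K_i}$ and $H_{K_i}$ are computed with $\theta_i$:
\begin{align}
K_{i+1}&=K_i-\eta_i\,\bigl(\nabla_KC(K_i;\theta_i)+e_i\bigr)&&\text{(policy gradient)},\label{eq:pg}\\
K_{i+1}&=K_i-\eta_i\,E_{K_i}&&\text{(natural policy gradient)},\label{eq:npg}\\
K_{i+1}&=K_i-\eta_i\,H_{K_i}^{-1}E_{K_i}&&\text{(Gauss--Newton)}.\label{eq:gn}
\end{align}
Here $\eta_i>0$, and $e_i$ is an arbitrary gradient error. The algorithm of \cite{CHCW} is \eqref{eq:pg} with $\eta_i=\eta$, $e_i=0$, and the particular discriminator
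\begin{equation}\label{eq:ascent}
\theta_{i+1}=\Pi_\Theta\bigl[\theta_i+\lambda\nabla_\theta m(K_{i+1},\theta_i)\bigr],
\end{equation}
where $\Pi_\Theta$ is the projection onto $\Theta$. Update \eqref{eq:gn} with $\eta_i=1$ is policy iteration.

\subsection{Reweighted Subgradient Algorithm}
We will view \eqref{eq:pg} as a case of the following scheme. Given functions $f_1,\dots,f_q$ on an open set $\Omega\subseteq\R^n$, let
\begin{equation}\label{eq:general}
y_{i+1}=y_i-\eta_i\,(g_i+e_i),\qquad g_i\in\conv\bigl(\partial f_1(y_i)\cup\dots\cup\partial f_q(y_i)\bigr).
\end{equation}
The choice of $g_i$ is unrestricted, and there is no projection onto $\Omega$.

\section{Main Results}\label{sec:main}

\subsection{Stability Guarantee}

\begin{theorem}[Stability against Every Discriminator]\label{thm:lqr}
Fix $A$, $B$, $\Sigma_0$ and $\Theta$. For every $K_0\in\cK$ there are $\bar\eta>0$ and a compact set $\cK^\dagger\subset\cK$ with the following property. If $\eta_i\le\bar\eta$ and $\|e_i\|_{\rm F}\le\bar\eta$ for all $i$, then for every sequence $\{\theta_i\}$ in $\Theta$, all iterates of \eqref{eq:pg} lie in $\cK^\dagger$. If also $\sum_i\eta_i=\infty$, they eventually stay in a compact subset of $\cK$ that does not depend on $K_0$.
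\end{theorem}

In particular, the algorithm of \cite{CHCW} is uniformly stabilizing for all $\eta\le\bar\eta$, all $\lambda>0$ and all regularizers, with a single bound. Theorem \ref{thm:lqr} rests on only the following features of LQR.

\begin{cond}\label{cond}
The set $\Omega\subseteq\R^n$ is open and semialgebraic. Each $f_j:\Omega\to\R$ is locally Lipschitz, semialgebraic, and coercive, meaning that $\{y\in\Omega:f_j(y)\le c\}$ is compact for every $c$.
\end{cond}

\begin{theorem}[Boundedness under Arbitrary Switching]\label{thm:main}
Under Condition \ref{cond}, for every compact $Y_0\subset\Omega$ there are $\bar\eta>0$ and a compact $Y^\dagger\subset\Omega$ such that every sequence \eqref{eq:general} with $y_0\in Y_0$, $0<\eta_i\le\bar\eta$ and $\|e_i\|\le\bar\eta$ stays in $Y^\dagger$. If also $\sum_i\eta_i=\infty$, it eventually stays in a compact subset of $\Omega$ that does not depend on $Y_0$.
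\end{theorem}

Both theorems are proved in \S\ref{sec:proof}. The proof ends with a compactness argument, so it does not give explicit values for $\bar\eta$ or $Y^\dagger$.

Theorem \ref{thm:main} applies, for example, to the sample losses of a ReLU network with square loss and weight decay. For these, the stochastic subgradient method with a small constant stepsize is bounded along every sample path, whatever the sampling rule.

Semialgebraicity cannot be replaced by analyticity. The functions
\[
f_j(y)=(1+y^2)\bigl(2+\sin(y+2\pi j/3)\bigr),\qquad j=1,2,3,
\]
are coercive on $\R$ and within a factor of three of each other. Yet at each $y\ge13$ some $j$ has $f_j'(y)\le6y-(1+y^2)/2\le-7$, so switching drives the iterates to infinity at any constant stepsize.

\subsection{Global Convergence}
Stability alone cannot imply convergence, because an arbitrary discriminator may ignore the expert. It does reduce convergence to an asymptotic requirement, after an arbitrary transient. Let $\Phi(K)=\max_{\theta\in\Theta}m(K,\theta)$.

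\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lqr}, suppose that $\eta_i\to0$, $\sum_i\eta_i=\infty$, $e_i\to0$, and $\Phi(K_i)-m(K_i,\theta_i)\to0$. Then $K_i$ converges to the unique minimizer of $\Phi$. If $\psi\equiv0$ and $K_{\rm E}$ is optimal for some cost in $\Theta$, the limit is $K_{\rm E}$.
\end{corollary}
\begin{proof}The proof is in \S\ref{sec:cor}.\end{proof}

\subsection{Preconditioned Updates}
Natural policy gradient is not covered by Theorem \ref{thm:main}, but it admits a direct argument. Let $C^\circ(K)=C(K;(I,I))$. Let $P^\circ,H^\circ,E^\circ$ be $P_{K_0},H_{K_0},E_{K_0}$ for the cost $(I,I)$, and define
\begin{gather*}
M=\beta C^\circ(K_0),\qquad b=(1+\|B\|^2)/\mu,\qquad\omega_0=1/(2\|H^\circ\|+4\|E^\circ\|^2),\\
S=\max\Bigl\{2\omega_0C^\circ(K_0),\frac1b\Bigr\}\cdot\max\Bigl\{\frac1{\omega_0},\frac{2(\beta+2bM)}{\alpha}\,e^{4bM/\alpha}\Bigr\}.
\end{gather*}

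\begin{theorem}\label{thm:npg}
If $\eta_i\le\mu/(2\beta S(1+bS))$ for all $i$, then for every sequence $\{\theta_i\}$ in $\Theta$, the iterates of \eqref{eq:npg} are stabilizing and satisfy $\|\Sigma_{K_i}\|\le C^\circ(K_i)\le S$.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:npg}.\end{proof}

\begin{theorem}\label{thm:gn}
There are $A$, $B$, $\Sigma_0$, $\Theta$ and $K_0\in\cK$, with $d=4$ and $k=2$, such that the following holds for every constant stepsize $\eta\in(0,1]$. For some sequence $\{\theta_i\}$ in $\Theta$ of period two, the iterates of \eqref{eq:gn} lie in $\cK$, but $\|\Sigma_{K_{2i}}\|$ grows exponentially in $i$.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:gn}.\end{proof}

\section{Proof of the Stability Guarantee}\label{sec:proof}

Assume Condition \ref{cond}. After adding constants, we may assume $f_j\ge1$ for all $j$. Define
\[
f=\min_jf_j,\qquad G(y)=\conv\bigcup_{j=1}^q\frac{\partial f_j(y)}{f_j(y)} .
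\]
The function $f$ is coercive. The map $G$ is semialgebraic and upper semicontinuous, with nonempty compact convex values. A \emph{trajectory} is a Lipschitz curve $y:[0,T]\to\Omega$ with $\dot y(t)\in-G(y(t))$ for almost every $t$. Constants may depend on $f_1,\dots,f_q$, but never on the trajectory.

\subsection{Two Estimates along Trajectories}

We decompose a nonconstant trajectory into a tree of time intervals, called \emph{pieces}. Let $\sigma_0=\max_t\|y(t)-y(0)\|$ and $\sigma_l=2^{-l}\sigma_0$. The only piece of level $0$ is $[0,T)$. Given a piece $[s,s')$ of level $l$, set $t_0=s$. Let $t_{p+1}$ be the first time in $[t_p,s']$ at which $\|y(t)-y(t_p)\|=\sigma_{l+1}$, as long as there is one. This gives $t_0<\dots<t_P$. The children of the piece, which have level $l+1$, are
\[
[t_0,t_1),\ \dots,\ [t_{P-2},t_{P-1}),\ [t_{P-1},s').
\]
For a piece $I=[s_I,s_I')$ of level $l$, write
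\[
\sigma_I=\sigma_l,\qquad y_I=y(s_I),\qquad\Delta_I=y(s_I')-y(s_I),\qquad|I|=s_I'-s_I.
\]
By induction on the level, $1\le P<\infty$ at each step, and
\begin{equation}\label{eq:piece}
\sigma_I\le\max_{s_I\le t\le s_I'}\|y(t)-y_I\|\le2\sigma_I .
\end{equation}
The first lemma bounds the quadratic variation, summed over all scales.

\begin{lemma}\label{lm:qv}
There is a constant $c_1>0$ such that $\sum_I\sigma_I^2\le c_1T$ for every nonconstant trajectory, where the sum is over the pieces of all levels. In particular, every trajectory satisfies
\begin{equation}\label{eq:holder}
\|y(t)-y(s)\|^2\le c_1|t-s| .
\end{equation}
\end{lemma}
\begin{proof}The proof is in \S\ref{sec:qv}.\end{proof}

The second lemma replaces a potential function. To see the idea, let $\varphi$ be a monomial on the positive orthant. The field $v(y)=(y_i\log y_i)_i$ satisfies $\ip{\nabla\log\varphi}{v}=\log\varphi$. It is therefore an ascent direction for all large monomials at once, and it is a gradient. The lemma says that enough of this survives for semialgebraic functions.

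\begin{lemma}\label{lm:euler}
For each $a\in\R^n$ there is a constant $c(a)>0$ such that, for every trajectory and every $r>0$ with $r\ge\max_t\|y(t)-a\|$,
\begin{equation}\label{eq:key}
\frac{\log r}{2}\bigl(\|y(T)-a\|^2-\|y(0)-a\|^2\bigr)+\int_0^T\log f(y(t))\,dt\le c(a)\,(T+r^2).
\end{equation}
\end{lemma}
\begin{proof}The proof is in \S\ref{sec:euler}.\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: no trajectory leaves $\Omega$ in finite time.}
Let $T<\infty$, and let $y:[0,T)\to\Omega$ be a trajectory on each compact subinterval. By \eqref{eq:holder}, $y(t)$ has a limit $a$ as $t\uparrow T$. Suppose $a\notin\Omega$, so that $f(y(t))\to\infty$. Take $s$ so close to $T$ that $r=\sqrt{c_1(T-s)}<1$. By \eqref{eq:holder}, we may apply \eqref{eq:key} on $[s,t]$ with this $a$ and $r$. As $t\uparrow T$, its first term tends to $\frac12|\log r|\,\|y(s)-a\|^2\ge0$. Hence
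\[
\frac1{T-s}\int_s^T\log f(y(t))\,dt\le c(a)(1+c_1),
\]
which is false for $s$ near $T$. Thus $a\in\Omega$.

\medskip\noindent\emph{Step 2: no trajectory stays long where $f$ is large.}
Define $\kappa$ by $\log\kappa=1+c(0)(1+4c_1)$. Consider a trajectory on which $f\ge\kappa$, and let $r=1+2\|y(0)\|$. Suppose $\|y\|$ first reaches $r$ at time $t$. Then $r^2\le4c_1t$ by \eqref{eq:holder}, and \eqref{eq:key} on $[0,t]$ with $a=0$ gives $t\log\kappa\le c(0)(1+4c_1)t$, a contradiction. So $\|y\|<r$ throughout. Now \eqref{eq:key} on $[0,T]$ gives
\begin{equation}\label{eq:time}
T\le r^2\bigl(c(0)+\log r\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the set $Y^\dagger$.}
Enlarge $Y_0$ so that it contains the compact set $\{f\le\kappa\}$. Choose $\tau$ larger than the right-hand side of \eqref{eq:time} for all $y(0)\in Y_0$. Let $Y$ be the set of points reached by trajectories from $Y_0$ within time $\tau$. It is bounded by \eqref{eq:holder}.

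We claim that its closure lies in $\Omega$. Otherwise, the endpoints of a sequence of such trajectories converge to a point outside $\Omega$. Extend these curves to $[0,\tau]$ by keeping them constant after their end. By \eqref{eq:holder} and the Arzel\`a--Ascoli theorem, along a subsequence the durations converge and the curves converge uniformly. The limit starts in $Y_0$ and is outside $\Omega$ at the limiting duration. Before its first exit from $\Omega$ it is a trajectory, by Lemma \ref{lm:closure}. This contradicts Step 1. We may therefore choose a compact $Y^\dagger\subset\Omega$ whose interior contains the closure of $Y$.

\medskip\noindent\emph{Step 4: discretization.}
Write $g_i=\sum_jp_{ij}g_{ij}$, where $g_{ij}\in\partial f_j(y_i)$ and $(p_{ij})_j$ is a probability vector. Put $h_i=\eta_i\sum_jp_{ij}f_j(y_i)\ge\eta_i$. Then
\[
\dist\bigl((y_{i+1}-y_i)/h_i,\,-G(y_i)\bigr)\le\bar\eta .
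\]
Call $y_s,\dots,y_{s'}$ an \emph{excursion} if $y_s\in Y_0$ and $y_i\in Y^\dagger\cap\{f>\kappa\}$ for $s<i<s'$. Its duration is $h_s+\dots+h_{s'-1}$. We claim that, for small $\bar\eta$, every excursion has duration less than $\tau$ and ends in $Y^\dagger$.

If not, take violating excursions with $\bar\eta\to0$. Interpolate them linearly with time steps $h_i$, and stop them at time $\tau$ if they last longer. Since $G$ and the $f_j$ are bounded on $Y^\dagger$, the interpolations are uniformly Lipschitz and their time steps tend to zero uniformly. By Lemma \ref{lm:closure}, a subsequence converges to a trajectory from $Y_0$ of duration at most $\tau$. This trajectory either lasts time $\tau$ inside $\{f\ge\kappa\}$, or ends outside the interior of $Y^\dagger$. Steps 2 and 3 exclude these two cases, which proves the claim.

Each iterate with $f\le\kappa$ lies in $Y_0$ and starts a new excursion. By induction, all iterates lie in $Y^\dagger$. If $\sum_i\eta_i=\infty$, then $\sum_ih_i=\infty$, so by the claim some iterate has $f\le\kappa$. After decreasing $\bar\eta$, all later iterates lie in the set $Y^\dagger$ constructed for the initial set $\{f\le\kappa\}$. That set does not depend on $Y_0$. \qed

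\subsection{Proof of Theorem \ref{thm:lqr}}
Each point of $\Theta$ is interior to a simplex whose vertices are positive definite pairs. By compactness, $\Theta\subseteq\conv\{\vartheta_1,\dots,\vartheta_q\}$ for finitely many positive definite pairs $\vartheta_j$. The set $\Omega=\cK$ is open and semialgebraic. The functions $f_j=C(\cdot;\vartheta_j)$ are smooth and rational on it, and they are coercive by \eqref{eq:coercive}. Since $C$ is linear in $\theta$, the gradient $\nabla_KC(K;\theta_i)$ is a convex combination of the $\nabla f_j(K)$. Hence \eqref{eq:pg} is a case of \eqref{eq:general}, and Theorem \ref{thm:main} applies. \qed

\appendix

\section{Proof of Lemma \ref{lm:qv}}\label{sec:qv}

For $y\in\Omega$, define the compact, convex, symmetric set
\[
U(y)=\bigl\{u\in\R^n:\|u\|\le1+\|y\|,\ \ |\ip{g}{u}|\le1\text{ for all }g\in G(y)\bigr\}.
\]
Let $\cV$ be the set of $1$-Lipschitz fields $u:\Omega\to\R^n$ with $u(y)\in U(y)$ everywhere. These fields limit the speed of a trajectory, since $|\ip{u(y)}{\dot y}|\le1$. Let $\cE(y)=\{u(y):u\in\cV\}$. This set is convex and symmetric, and it is compact by the Arzel\`a--Ascoli theorem. The next two lemmas show that $\cV$ contains enough fields.

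\begin{lemma}\label{lm:onevar}
For every semialgebraic family of functions of one real variable there is a constant $c$ such that, for each member $\varphi$ and each $L>0$, the set $\{s:|\varphi'(s)|>L|\varphi(s)|\}$ has measure at most $c/L$.
\end{lemma}
\begin{proof}
Up to finitely many points, the set is a union of open intervals on which $\varphi$ is $C^1$ and does not vanish. By Lemma \ref{lm:sa}, their number is bounded independently of $\varphi$ and $L$. It suffices to show that each bounded subinterval $I$ has length $O(1/L)$.

The graph of $\varphi$ has empty interior in $\R^2$ and is described by a bounded number of polynomials of bounded degree. It thus lies in the zero set of a nonzero polynomial of degree at most $D$, where $D$ depends only on the family. Write this relation as $\sum_{l=0}^Da_l(s)\varphi(s)^l=0$.

The nonzero polynomials $a_l$ have fewer than $(D+1)^2$ complex roots in total. Divide $I$ into $(D+1)^2$ equal parts. Choose a part whose interior contains the real part of no root, and let $J$ be its middle third. All roots are at distance at least $|J|$ from $J$, so for each nonzero $a_l$, the function $\log|a_l|$ varies by at most $D$ on $J$.

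At each $s\in J$, the two largest terms $|a_l\varphi^l|$ and $|a_{l'}\varphi^{l'}|$ are nonzero and within a factor $D$ of each other. So $\log|\varphi(s)|$ is within $\log D$ of $(\log|a_l(s)|-\log|a_{l'}(s)|)/(l'-l)$. The image of $J$ under $\log|\varphi|$ is therefore covered by $(D+1)^2$ intervals of length $4D$. Since $\log|\varphi|$ is monotone on $J$ with slope exceeding $L$ in absolute value, we get $L|J|\le4D(D+1)^2$. Finally, $|I|=3(D+1)^2|J|$.
\end{proof}

\begin{lemma}\label{lm:thick}
There is $c_2\in(0,1]$ with the following property. Let $\sigma>0$ and $\|e\|=1$. Consider a continuous path in $\Omega$ from $y$ to $y+\sigma e$ that stays within distance $\sigma$ of $y$. Then there are a point $z$ on the path and a vector $u\in\cE(z)$ with $\|u\|\le\sigma$ and $\ip{e}{u}\ge c_2\sigma$.
\end{lemma}
\begin{proof}
Let $N=2^n$ and $\delta>0$. Call $(z_1,\dots,z_N)\in\Omega^N$ \emph{obstructed} if there are no vectors $u_l\in U(z_l)$ with
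\begin{equation}\label{eq:obstr}
\|u_l-u_{l'}\|\le\|z_l-z_{l'}\|\ \text{ for all }l,l',\qquad\|u_1\|\le\sigma,\qquad\ip{e}{u_1}\ge\delta\sigma .
\end{equation}
This is a semialgebraic condition on the tuple and on $(e,\sigma,\delta)$. By semialgebraic choice, there is a semialgebraic map that assigns to $(y,e,\sigma,\delta,s)$ an obstructed tuple with
\[
\|z_1-y\|\le\sigma,\qquad\ip{e}{z_1-y}=s,
\]
whenever such a tuple exists. Regard the following as functions of $s$: the values $f_j(z_l)$, and the coordinates of $z_l$, of $z_l-z_{l'}$ and of $z_1-y$. By Lemma \ref{lm:onevar}, there is $c\ge1$, independent of $(y,e,\sigma,\delta)$, such that they all satisfy $|\varphi'|\le(c/\sigma)|\varphi|$ outside a set of measure at most $\sigma/2$. Now fix $\delta=1/c$.

Suppose that the map is defined for every $s\in[0,\sigma]$. Choose $s$ at which these inequalities hold, and near which each $z_l$ is $C^1$ and stays in one stratum of Lemma \ref{lm:chain}. The last two requirements exclude only finitely many $s$. Put $u_l=\delta\sigma z_l'(s)$. Then $\|u_l\|\le\|z_l\|$, and Lemma \ref{lm:chain} gives $|\ip{g}{u_l}|\le1$ for all $g\in G(z_l)$. So $u_l\in U(z_l)$. The bounds on the coordinates and the identity $\ip{e}{z_1'}=1$ give \eqref{eq:obstr}, a contradiction.

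Hence the map is undefined at some $s\in[0,\sigma]$. The path contains a point $z$ with $\ip{e}{z-y}=s$, and no tuple with $z_1=z$ is obstructed. Define
\[
F(z)=\{u\in U(z):\|u\|\le\sigma,\ \ip{e}{u}\ge\delta\sigma\},\qquad F(z')=U(z')\ \text{ for }z'\ne z .
\]
On any set of at most $N$ points, $F$ has a $1$-Lipschitz selection: use \eqref{eq:obstr} if the set contains $z$, and zero otherwise. By Lemma \ref{lm:FS}, it has a $\gamma_n$-Lipschitz selection on $\Omega$. Dividing by $\gamma_n$ gives a field in $\cV$, which proves the claim with $c_2=\delta/\gamma_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:qv}]
The sum $\sum_I\sigma_I^2$ is finite. Indeed, if the trajectory is $L$-Lipschitz, then $\sigma_I\le L|I|$, so level $l$ contributes at most $LT\sigma_l$. Let $\cS(I)$ be the sum of $\sigma_J^2$ over $I$ and all its descendants $J$.

\medskip\noindent\emph{Step 1: testing a piece against a field.}
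Let $I^*$ be the closed interval from $s_I$ to the first time at which $\|y(t)-y_I\|=\sigma_I$. For $J$ equal to $I$ or a descendant of $I$, let $\Delta_J^*$ be the displacement of $y$ over $J\cap I^*$. Then $\|\Delta^*_I\|=\sigma_I$ and $\|\Delta_J^*\|\le2\sigma_J$.

Let $u\in\cV$. The sum of $\ip{u(y_J)}{\Delta_J^*}$ over the descendants of level $l$ tends, as $l\to\infty$, to $\int_{I^*}\ip{u(y)}{\dot y}\,dt$, whose absolute value is at most $|I|$. Passing from one level to the next changes this sum by $\sum_J\ip{u(y_J)-u(y_{J'})}{\Delta_J^*}$, where $J'$ is the parent of $J$. By \eqref{eq:piece}, each term is at most $4\sigma_J\cdot2\sigma_J$ in absolute value. Also, $\|u(z)-u(y_I)\|\le\sigma_I$ for $z\in y(I^*)$. Therefore
\begin{equation}\label{eq:test}
|\ip{u}{\Delta_I^*}|\le|I|+8\cS(I)\qquad\text{for all }z\in y(I^*)\text{ and }u\in\cE(z).
\end{equation}

\medskip\noindent\emph{Step 2: sorting the pieces.}
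For $1\le j\le n$, define the width
\[
w_j(y)=\min_{\dim X=j-1}\ \max_{u\in\cE(y)}\dist(u,X),
\]
where $X$ ranges over linear subspaces, and set $w_{n+1}=0$. Each $w_j$ is $1$-Lipschitz, because the fields in $\cV$ are. Put $\varepsilon=c_2/(2\sqrt n)$ and $\Lambda=64/\varepsilon$, and fix a positive integer $p$ with $2^p\varepsilon\ge\Lambda+4$.

Let $\cF_0$ be the set of all pieces. For $j\ge1$, let $\cF_j$ consist of the pieces $I$ with $w_j(y(t))\ge\Lambda\sigma_I$ for all $t\in I$. Each $\cF_j$ is closed under taking descendants. Write $\cS_j=\sum_{I\in\cF_j}\sigma_I^2$, so that $\cS_{n+1}=0$. We will show that
\begin{equation}\label{eq:rec}
\cS_j\le4^p\cS_{j+1}+T/16+\cS_j/2\qquad(0\le j\le n).
\end{equation}
Since all $\cS_j$ are finite, this gives $\cS_0\le c_1T$. Applying the resulting bound $\sigma_0^2\le c_1T$ to subintervals then gives \eqref{eq:holder}.

Fix $j$. Call $I\in\cF_j$ \emph{thick} if $w_{j+1}(y(t))>\varepsilon\sigma_I$ for some $t\in I$, and \emph{thin} otherwise.

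\medskip\noindent\emph{Step 3: thick pieces.}
For such $I$ and $t$, let $J\ni t$ be the descendant $p$ levels below $I$. On $J$ we have $w_{j+1}\ge2^p\varepsilon\sigma_J-4\sigma_J\ge\Lambda\sigma_J$, so $J\in\cF_{j+1}$. Since $J$ determines $I$, the thick pieces contribute at most $4^p\cS_{j+1}$ to $\cS_j$.

\medskip\noindent\emph{Step 4: thin pieces.}
Let $I$ be thin and $e=\Delta_I^*/\sigma_I$. Apply Lemma \ref{lm:thick} to the path on $I^*$ to obtain $z$ and $u$. By John's theorem there is a centered, possibly degenerate, ellipsoid $\mathcal J$ with $\mathcal J\subseteq\cE(z)\subseteq\sqrt n\,\mathcal J$. Its semiaxes $a_1\ge\dots\ge a_n$ satisfy $a_l\le w_l(z)\le\sqrt n\,a_l$. Let $\Pi$ be the orthogonal projection onto the span of its first $j$ axes. Then
\[
\|u-\Pi u\|\le\sqrt n\,w_{j+1}(z)\le c_2\sigma_I/2 .
\]
Since $\ip{e}{u}\ge c_2\sigma_I$ and $\|u\|\le\sigma_I$, it follows that $\|\Pi e\|\ge c_2/2$. In particular, there are no thin pieces when $j=0$.

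For $j\ge1$, the vector $a_j\Pi e/\|\Pi e\|$ lies in $\cE(z)$, and its inner product with $e$ is at least $\varepsilon w_j(z)$. Let $m_I=\inf_{t\in I}w_j(y(t))$. By \eqref{eq:test},
\begin{equation}\label{eq:thin}
\sigma_I^2\le\frac1\varepsilon\cdot\frac{\sigma_I}{m_I}\bigl(|I|+8\cS(I)\bigr).
\end{equation}
Fix a time $t$. The pieces $I\in\cF_j$ containing $t$ have distinct dyadic scales $\sigma_I\le w_j(y(t))/\Lambda$. They also satisfy $w_j(y(t))\le m_I+4\sigma_I\le2m_I$. Hence
\[
\sum_{I\in\cF_j:\ t\in I}\frac{\sigma_I}{m_I}\le\frac4\Lambda .
\]
The same bound holds for the sum over a fixed piece of $\cF_j$ and its ancestors in $\cF_j$, since they share a time. Sum \eqref{eq:thin} over the thin pieces and exchange the order of summation. Their total contribution is at most
\[
\frac4{\varepsilon\Lambda}(T+8\cS_j)=T/16+\cS_j/2 .
\]
Together with Step 3, this proves \eqref{eq:rec}.
\end{proof}

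\section{Proof of Lemma \ref{lm:euler}}\label{sec:euler}

We first construct the ascent direction at finitely many points.

\begin{lemma}\label{lm:log}
For every semialgebraic $X\subseteq\R^p$ there is a constant $c$ with the following property. Through each $z\in X$ there passes a $C^1$ curve in $X$ whose velocity $v$ at $z$ satisfies
\[
\bigl|v_i-z_i\log|z_i|\bigr|\le c\,|z_i|\qquad(1\le i\le p).
\]
\end{lemma}
\begin{proof}
It suffices to treat each set of a finite partition of $X$. We may thus assume that each coordinate is identically zero, or has constant sign and modulus always at most $1$ or always at least $1$. We discard the zero coordinates. For the others, the claim says that the derivative of $\log|z_i|$ is within $c$ of $\log|z_i|$. This is unchanged by $z_i\mapsto-z_i$ and by $z_i\mapsto1/z_i$. So we may assume $X\subseteq(0,1]^p$. After a further partition into cells, $X$ is open in its closure $\overline X$.

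Take $\pi:\mathcal M\to\overline X$ from Lemma \ref{lm:res}. Cover $\mathcal M$ by finitely many relatively compact parts of charts in which $\pi_i(\zeta)=\chi_i(\zeta)\prod_l\zeta_l^{n_{il}}$ with $\chi_i$ nonvanishing. On these parts, $\zeta$, $\log|\chi_i|$ and $\nabla\log|\chi_i|$ are uniformly bounded.

Given $z\in X$, choose $\zeta$ in one of these parts with $\pi(\zeta)=z$. Let $\nu_l=\zeta_l\log|\zeta_l|$, which is uniformly bounded. The curve $s\mapsto\pi(\zeta+s\nu)$ lies in $\overline X$, and hence in $X$ for small $|s|$. If $\zeta_l=0$, then $n_{il}=0$ for every $i$, because $z_i\neq0$. Therefore the derivative of $\log\pi_i$ along the curve at $s=0$ is
\[
\sum_{l:\,\zeta_l\ne0}n_{il}\log|\zeta_l|+\ip{\nabla\log|\chi_i|}{\nu}=\log z_i-\log|\chi_i|+\ip{\nabla\log|\chi_i|}{\nu}.
\]
The last two terms are uniformly bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:euler}]
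Constants in $O(\cdot)$ depend only on $f_1,\dots,f_q$ and $a$. Let $\ell(z)=z\log\|z\|$ for $z\in\R^n$. We repeatedly use the elementary bound
\begin{equation}\label{eq:xlogx}
s\,|\log(s/\sigma)|\le6\sigma\qquad(0\le s\le4\sigma).
\end{equation}

\medskip\noindent\emph{Step 1: finitely many points.}
For a constant $c_3$, define the compact convex set
\[
W(y)=\bigl\{v:\|v-\ell(y-a)\|\le c_3\|y-a\|,\ \ \ip{g}{v}\ge\log f(y)-c_3\text{ for all }g\in G(y)\bigr\}.
\]
Let $N=2^n$. We claim that $c_3$ can be chosen so that, for all $z_1,\dots,z_N\in\Omega$, there are $v_l\in W(z_l)$ with
\begin{equation}\label{eq:finite}
v_l-v_{l'}=\ell(z_l-z_{l'})+O(\|z_l-z_{l'}\|)\qquad\text{for all }l,l'.
\end{equation}
Let $(z_1,\dots,z_N)$ range over a product of strata from Lemma \ref{lm:chain}; there are finitely many such products. Apply Lemma \ref{lm:log} to the set of vectors that list all $f_j(z_l)$ and all coordinates of $z_l-a$ and $z_l-z_{l'}$. Let $v_l$ be the resulting velocity of $z_l$.

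By \eqref{eq:xlogx}, applying $s\mapsto s\log|s|$ to each coordinate of a vector $z$ gives $\ell(z)+O(\|z\|)$. This yields \eqref{eq:finite} and the first condition in $W(z_l)$. By Lemma \ref{lm:chain}, $\ip{g}{v_l}=\log f_j(z_l)+O(1)$ for each $g\in\partial f_j(z_l)/f_j(z_l)$. Taking convex combinations gives the second condition, and the claim follows.

In particular, $W(y)$ is never empty. A constant trajectory with $T>0$ has $0\in G(y)$, so $\log f(y)\le c_3$ and \eqref{eq:key} holds. From now on the trajectory is nonconstant.

\medskip\noindent\emph{Step 2: the whole trajectory.}
Since the pieces are nested, $\varrho(s,t)=\inf\{\sigma_I:s,t\in I\}$ is a pseudometric on $[0,T)$. Let $I_l(t)$ be the piece of level $l$ that contains $t$, and define
\[
\xi(t)=\sum_{l\ge0}\log\sigma_l\cdot\bigl(y_{I_{l+1}(t)}-y_{I_l(t)}\bigr).
\]
Let $t\in I$, where $I$ has level $l_0$. The terms with $l<l_0$ are the same for $t$ and $s_I$, and the remaining terms vanish for $s_I$. For $l\ge l_0$ we have $\log\sigma_l=\log\sigma_I-(l-l_0)\log2$, and the $l$-th increment has norm at most $2\sigma_l$. Thus
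\begin{equation}\label{eq:xi}
\xi(t)-\xi(s_I)=\log\sigma_I\cdot(y(t)-y_I)+O(\sigma_I).
\end{equation}
Apply this to two times $s,t\in I$, use \eqref{eq:xlogx}, and take the infimum over $I$. This gives
\[
\xi(t)-\xi(s)=\ell\bigl(y(t)-y(s)\bigr)+O(\varrho(s,t)).
\]
Also, $\|y(t)-y(s)\|\le4\varrho(s,t)$. Comparing with \eqref{eq:finite}, we see that $t\mapsto W(y(t))-\xi(t)$ has an $O(1)$-Lipschitz selection, with respect to $\varrho$, on every set of $N$ times. By Lemma \ref{lm:FS}, it has one on all of $[0,T)$. Adding $\xi$ back and using \eqref{eq:xi}, we obtain $v(t)\in W(y(t))$ such that
\begin{equation}\label{eq:v}
v(t)-v(s_I)=\log\sigma_I\cdot(y(t)-y_I)+O(\sigma_I)\qquad\text{for every piece $I$ and }t\in I .
\end{equation}
In particular, $v$ is the uniform limit of the step functions $t\mapsto v(s_{I_l(t)})$, so it is bounded and measurable. Since $\dot y\in-G(y)$,
\begin{equation}\label{eq:work}
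\int_0^T\ip{v}{\dot y}\,dt\le c_3T-\int_0^T\log f(y(t))\,dt .
\end{equation}

\medskip\noindent\emph{Step 3: evaluating the integral.}
By \eqref{eq:v}, on each piece $v$ is close to a translation plus a dilation, which is a gradient field. The integral of that field over $I$ is
\[
\Gamma(I)=\ip{v(s_I)}{\Delta_I}+\tfrac12\log\sigma_I\cdot\|\Delta_I\|^2 .
\]
Summing over the children $J$ of $I$, we have the telescoping identity
\[
\tfrac12\|\Delta_I\|^2=\sum_J\bigl(\ip{y_J-y_I}{\Delta_J}+\tfrac12\|\Delta_J\|^2\bigr).
\]
With \eqref{eq:v} and \eqref{eq:piece}, it gives
\begin{align*}
\sum_J\Gamma(J)-\Gamma(I)&=\sum_J\bigl\langle v(s_J)-v(s_I)-\log\sigma_I\cdot(y_J-y_I),\,\Delta_J\bigr\rangle-\frac{\log2}2\sum_J\|\Delta_J\|^2\\
&=O\Bigl(\sum_J\sigma_J^2\Bigr).
\end{align*}
The sum of $\Gamma$ over level $l$ tends to $\int_0^T\ip{v}{\dot y}\,dt$. Indeed, its first part converges by the uniform convergence above. Its second part is at most $\sigma_l|\log\sigma_l|$ times the length of the trajectory. Telescoping over all levels and applying Lemma \ref{lm:qv}, we obtain
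\begin{equation}\label{eq:sew}
\Gamma([0,T))=\int_0^T\ip{v}{\dot y}\,dt+O(T).
\end{equation}
Finally, $v(0)\in W(y(0))$ and \eqref{eq:xlogx} give $v(0)=\log r\cdot(y(0)-a)+O(r)$. Since $\|y(T)-y(0)\|\le\sigma_0\le2r$, replacing $\log\sigma_0$ by $\log r$ changes $\Gamma([0,T))$ by $O(r^2)$, again by \eqref{eq:xlogx}. Hence
\[
\Gamma([0,T))=\frac{\log r}2\bigl(\|y(T)-a\|^2-\|y(0)-a\|^2\bigr)+O(r^2).
\]
Together with \eqref{eq:work} and \eqref{eq:sew}, this proves \eqref{eq:key}.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}
By Theorem \ref{thm:lqr}, the iterates lie in the compact set $\cK^\dagger$, so the limiting argument of \cite{BHS} applies. Let
\[
F(K)=\{\nabla_KC(K;\theta):\theta\in\Theta,\ m(K,\theta)=\Phi(K)\}.
\]
This map is upper semicontinuous with nonempty compact values. The values are convex, because $m$ is concave in $\theta$ and $\nabla_KC$ is linear in $\theta$. By compactness and the hypotheses, the distance from $(K_i,\nabla_KC(K_i;\theta_i)+e_i)$ to the graph of $F$ tends to zero.

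Let $\bar K$ be a cluster point of the iterates. Interpolate them with time steps $\eta_i$, and shift the time origin along a subsequence that tends to $\bar K$. By the Arzel\`a--Ascoli theorem and Lemma \ref{lm:closure}, we obtain a Lipschitz curve $K:\R\to\cK^\dagger$ with $K(0)=\bar K$ and $\dot K\in-F(K)$ almost everywhere.

For almost every $t$, we have $\dot K(t)=-\nabla_KC(K(t);\theta)$ for a maximizer $\theta$. The nonnegative function $s\mapsto\Phi(K(s))-m(K(s),\theta)$ vanishes at $s=t$. Hence $\frac d{dt}\Phi(K(t))=-\|\dot K(t)\|_{\rm F}^2$ almost everywhere. Since $\Phi$ is bounded on $\cK^\dagger$, there are times $t_l\to-\infty$ along which $\dot K(t_l)\to0$ and $K(t_l)$ tends to some $K^*$ with $0\in F(K^*)$. Monotonicity gives $\Phi(\bar K)\le\Phi(K^*)$.

Choose a maximizer $\theta^*$ with $\nabla_KC(K^*;\theta^*)=0$. Then $K^*$ is the unique minimizer of $C(\cdot;\theta^*)$, so for $K\ne K^*$,
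\[
\Phi(K)\ge m(K,\theta^*)>m(K^*,\theta^*)=\Phi(K^*).
\]
Thus $K^*$ is the unique minimizer of $\Phi$, and $\bar K=K^*$. If $\psi\equiv0$ and $K_{\rm E}$ is optimal for $\tilde\theta\in\Theta$, then $\Phi\ge m(\cdot,\tilde\theta)\ge0=\Phi(K_{\rm E})$, so $K^*=K_{\rm E}$. \qed

\section{Proof of Theorem \ref{thm:npg}}\label{sec:npg}
We carry a matrix inequality that certifies stability from one iterate to the next. For a fixed objective, an idea of this kind appears in \cite{ZHB}.

For a symmetric matrix $X$, write $\mathcal D_X(x,u)=(Ax+Bu)^\top X(Ax+Bu)-x^\top Xx$. For $K\in\cK$ and $z=u+Kx$, the equation for $P_K$ gives
\begin{equation}\label{eq:adv}
x^\top Qx+u^\top Ru+\mathcal D_{P_K}(x,u)=z^\top H_Kz-2z^\top E_Kx .
\end{equation}
The left-hand side is at least $-x^\top P_Kx$. Minimizing over $z$ therefore gives $\|E_K\|^2\le\|H_K\|\,\|P_K\|$.

We argue by induction, starting from $\mu\le C^\circ(K_0)\le S$. Suppose that $K_0,\dots,K_i$ are stabilizing with $C^\circ\le S$. For $l\le i$, let $P_l,H_l,E_l,C_l$ denote the quantities at $(K_l,\theta_l)$, and put $h_l=\beta+bC_l$. We have $C_l\le\beta S$, $\|P_l\|\le C_l/\mu$ and $\tr\Sigma_{K_0}\le M/\beta$. With the bound on the stepsize, these give
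\begin{equation}\label{eq:steps}
\alpha I\preceq H_l\preceq h_lI,\qquad\eta_lh_l\le\tfrac12,\qquad\eta_l\tr(E_l\Sigma_{K_0}E_l^\top)\le M .
\end{equation}
With $z=u+K_lx$, the update and \eqref{eq:adv} give
\begin{equation}\label{eq:onestep}
\|u+K_{l+1}x\|^2=z^\top(I-\eta_lH_l)z+\eta_l\bigl(x^\top Q_lx+u^\top R_lu+\mathcal D_{P_l}(x,u)\bigr)+\eta_l^2\|E_lx\|^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the certificate.}
Set $X_0=2\omega_0P^\circ$ and
\[
\omega_{l+1}=(1-\eta_lh_l)\,\omega_l+\eta_l\alpha,\qquad X_{l+1}=(1-\eta_lh_l)X_l+\eta_lP_l .
\]
For $l\le i+1$ and all $x,u$, we claim that
\[
\|u+K_lx\|^2\ge\omega_l(\|x\|^2+\|u\|^2)+\mathcal D_{X_l}(x,u).
\]
For $l=0$, multiply \eqref{eq:adv} for the cost $(I,I)$ by two, and use $4|z^\top E^\circ x|\le4\|E^\circ\|^2\|z\|^2+\|x\|^2$. The step from $l$ to $l+1$ follows from \eqref{eq:steps} and \eqref{eq:onestep}.

Take $l=i+1$, $K=K_{i+1}$ and $u=-Kx$. Then
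\[
X_{i+1}-(A-BK)^\top X_{i+1}(A-BK)\succeq\omega_{i+1}(I+K^\top K).
\]
Since $X_{i+1}\succ0$ and $\omega_{i+1}>0$, it follows that $K_{i+1}\in\cK$ and $C^\circ(K_{i+1})\le\ip{\Sigma_0}{X_{i+1}}/\omega_{i+1}$. Moreover, $\ip{\Sigma_0}{X_{l+1}}\le(1-\eta_lbC_l)\ip{\Sigma_0}{X_l}+\eta_lC_l$. Hence the numerator is at most $\max\{2\omega_0C^\circ(K_0),1/b\}$.

\medskip\noindent\emph{Step 2: the denominator.}
Let $D_l=\tr((K_l-K_0)\Sigma_{K_0}(K_l-K_0)^\top)$. Sum \eqref{eq:onestep} over the states and actions generated by $K_0$, and take expectations. The terms $\mathcal D_{P_l}$ telescope to $-C_l$, so \eqref{eq:steps} gives
\[
D_{l+1}\le(1-\eta_l\alpha)D_l+\eta_l(2M-C_l).
\]
Since $D_0=0$, we get $D_l\le2M/\alpha$ for $l\le i+1$. With $h=\beta+2bM$, we also get $\eta_lh_l\le\eta_lh+b(D_l-D_{l+1})$. Let $\tilde\omega_l=\omega_le^{-2bD_l}$. Using $1-s\ge e^{-2s}$ on $[0,1/2]$, we obtain
\[
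\tilde\omega_{l+1}\ge e^{-2\eta_lh}\,\tilde\omega_l+\eta_l\alpha e^{-4bM/\alpha}.
\]
Since $e^{-s}+s\ge1$, induction gives $\omega_{i+1}\ge\tilde\omega_{i+1}\ge\min\{\omega_0,\alpha e^{-4bM/\alpha}/(2h)\}$. With Step 1, this proves $C^\circ(K_{i+1})\le S$. \qed

\section{Proof of Theorem \ref{thm:gn}}\label{sec:gn}
All blocks below are $2\times2$. Let $J=\diag(1,0)$, $\Sigma_0=I$, and
\[
A=\frac12\begin{pmatrix}J&0\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}I\\0\end{pmatrix},\qquad K(\tau,Z)=\Bigl(\frac{1-\tau}2J,\ -Z\Bigr),\qquad H(L)=\begin{pmatrix}1&L/2\\L/2&L^2\end{pmatrix}.
\]
For $\tau\in[1/2,3/4]$, the matrix $A-BK(\tau,Z)$ is block triangular, with spectral radius $1/2$ and upper right block $Z$. Thus $K=K(\tau,Z)$ is stabilizing, and $\|\Sigma_K\|\ge\|A-BK\|^2\ge\|Z\|^2$.

For $s\in[1/4,3/4]$, $L\in\{1,4000\}$ and $H=H(L)$, consider the cost
\[
R=sH,\qquad Q=\diag(Q_1,I),\qquad Q_1=(1-s)H-\tfrac14\bigl((1-s)\tau^2+s(1-\tau)^2\bigr)J .
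\]
Since $H\succeq\frac34J$, we have $H/16\preceq Q_1\preceq H$. So all these costs lie in one set $\Theta=\{\alpha I\preceq Q,R\preceq\beta I\}$ with $\alpha>0$.

At $K=K(\tau,Z)$, the equation for $P_K$ and the identity $JHJ=J$ give $P_{11}=(1-s)H$. They also give $P_{12}=\frac{\tau-s}2JHZ+\frac\tau4JP_{12}$, so $P_{12}=\frac{2(\tau-s)}{4-\tau}JHZ$. In particular $H_K=H$. The update \eqref{eq:gn} equals $(1-\eta)K+\eta H^{-1}B^\top P_KA$, which is $K(\tau',Z')$ with
\[
\tau'=\tau+\eta(s-\tau),\qquad Z'=\Bigl((1-\eta)I+\eta\,\frac{s-\tau}{4-\tau}\,\Pi_L\Bigr)Z .
\]
Here
\[
\Pi_L=H^{-1}JH=\frac43\begin{pmatrix}1\\-1/(2L)\end{pmatrix}\begin{pmatrix}1&L/2\end{pmatrix}
\]
has rank one and trace one.

Start from $K_0=K(1/2,I)$. At even iterations use $(s,L)=(3/4,4000)$, and at odd iterations use $(s,L)=((1+\eta)/4,1)$. Then $\tau$ alternates between $1/2$ and $1/2+\eta/4$, so the costs have period two. With $p=1-\eta$, $\kappa_1=1/14$ and $\kappa_2=1/(14-\eta)$, we obtain $Z_{2i}=\Psi^i$, where
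\[
\Psi=(pI-\eta\kappa_2\Pi_1)(pI+\eta\kappa_1\Pi_{4000}).
\]
Let $\chi=-\tr(\Pi_1\Pi_{4000})=\frac{16}9\cdot999\cdot(1-\frac1{16000})>1700$. Then
\[
\tr\Psi=2p^2-\eta p(\kappa_2-\kappa_1)+\eta^2\kappa_1\kappa_2\chi,\qquad\det\Psi=p^2(p+\eta\kappa_1)(p-\eta\kappa_2).
\]
Since $0\le1-p^2\le2\eta$ and $0\le\kappa_2-\kappa_1\le1/2$,
\[
\det(I-\Psi)=(1-p^2)^2+\eta p(\kappa_2-\kappa_1)(1-p^2)-\eta^2\kappa_1\kappa_2(p^2+\chi)\le\eta^2\Bigl(5-\frac{1700}{196}\Bigr)<0 .
\]
So $\Psi$ has a real eigenvalue greater than one, and $\|\Sigma_{K_{2i}}\|\ge\rho(\Psi)^{2i}$ grows exponentially. \qed

\section{Auxiliary Geometric Lemmas}\label{sec:aux}
These are the published results used above.

\begin{lemma}[Semialgebraic Sets; see \cite{vdD}]\label{lm:sa}
A set defined by a first-order formula from semialgebraic data is semialgebraic. A semialgebraic set is a finite disjoint union of locally closed semialgebraic cells. The members of a semialgebraic family have a bounded number of connected components. A semialgebraic function on an interval is $C^1$ outside a finite set. A semialgebraic set-valued map has a semialgebraic selection on the set where it is nonempty.
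\end{lemma}

\begin{lemma}[Projection Formula, \cite{BDLS}]\label{lm:chain}
Let $f_1,\dots,f_q$ be locally Lipschitz and semialgebraic on an open set $\Omega$. There is a finite partition of $\Omega$ into semialgebraic sets, called strata, with the following property. If $z(s)$ is a $C^1$ curve in one stratum, then $\frac d{ds}f_j(z(s))=\ip{g}{z'(s)}$ for every $j$, every $s$, and every $g\in\partial f_j(z(s))$.
\end{lemma}
For $C^1$ functions, such as the LQR costs, the single stratum $\Omega$ suffices.

\begin{lemma}[Finiteness Principle, Theorem 1.2 in \cite{FS}]\label{lm:FS}
Let $F$ assign a nonempty compact convex subset of $\R^n$ to each point of a pseudometric space, and let $L>0$. Suppose that $F$ has an $L$-Lipschitz selection on every set of at most $2^n$ points. Then it has a $\gamma_nL$-Lipschitz selection on the whole space, where $\gamma_n\ge1$ depends only on $n$.
\end{lemma}

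\begin{lemma}[Resolution of Singularities, Theorem 0.1 and Corollary 4.9 in \cite{BM}]\label{lm:res}
Let $X\subseteq(0,1]^p$ be semialgebraic. There are a compact real analytic manifold $\mathcal M$ and an analytic map $\pi:\mathcal M\to\overline X$ whose image contains $X$, with the following property. Near each point of $\mathcal M$ there are coordinates in which every component $\pi_i$ is a monomial times a nonvanishing analytic function.
\end{lemma}
To obtain this form, uniformize $\overline X$, discard the components on which the product of the coordinates vanishes identically, and transform that product to normal crossings.

\begin{lemma}[Convergence Theorem, Chapter 1, \S4 in \cite{AC}]\label{lm:closure}
Let $F$ be an upper semicontinuous map on an open set $\Omega\subseteq\R^n$, with nonempty compact convex values. Suppose that uniformly Lipschitz curves $y^{(l)}$ converge uniformly on a compact interval to a curve $y$ in $\Omega$. If the distance from $(y^{(l)}(t),\dot y^{(l)}(t))$ to the graph of $F$ tends to zero for almost every $t$, then $\dot y\in F(y)$ almost everywhere.
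\end{lemma}

\end{document}
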